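# SVGD on a Compact Domain: A Short Proof of Existence and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Serré, Kalogeratos and Vayatis on continuous-time *Stein Variational Gradient Descent* (SVGD) in a compact subset of $\mathbb R^d$ with an arbitrary boundary. For a kernel that is zero on the boundary, the theorem states that a solution exists, leaves the domain invariant and dissipates the Kullback–Leibler divergence. If the kernel is Stein-universal, the solution also tends weakly to the target. We keep all the hypotheses and conclusions. A solution is obtained for all times at once, as a limit of the SVGD iteration. Stein's identity is read off a solution started at the target. Convergence follows from one estimate on the time interval $[t,t+1]$. The theorems of Schauder and Prokhorov, Barbalat's lemma and the separate computation of the first variation are no longer needed.

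## 1 Introduction

We study the approximation of a distribution $\pi$ on a compact set $\Omega\subset\mathbb R^d$ by SVGD [2]. The question comes from global optimization, where *Stein Boltzmann Sampling* (SBS) [1] runs SVGD toward the Boltzmann distribution of an objective function. The guarantee of SBS is a theorem in three parts: existence of the dynamics, dissipation of the Kullback–Leibler (KL) divergence, and weak convergence. It allows any boundary, even one of positive measure, and a score that is merely continuous.

In this work, we give a simpler proof of this theorem. The original proof builds the drift as a Schauder fixed point among Hilbert-valued curves, and glues such curves in time. It differentiates the KL divergence in two separate arguments, one for Stein's identity and one for the dissipation. It then proves that the kernelized Stein discrepancy (KSD) tends to zero, and identifies the limit points of the dynamics. Our proof uses one Arzelà–Ascoli extraction, one computation of the KL divergence, and one inequality.

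To our knowledge, [1] contains the only earlier proof under these hypotheses. The dissipation identity is due to Liu [3]. On $\mathbb R^d$ with smooth data, Lu, Lu and Nolen [4] obtain existence by contraction and study convergence through tightness. Korba et al. [5] bound the time average and the running minimum of the KSD, and show that it tends to zero by controlling its oscillations. Recent quantitative results concern Riesz kernels on the torus [6], smooth targets on compact manifolds [7], and the discrete iteration on $\mathbb R^d$ [8]. Kernels that vanish on a boundary already appear in [9].

Our ingredients have the following origins. The existence proof is the Euler polygon proof of Peano's theorem. Euler schemes are used for nonlocal continuity equations in [10, 11]. The computation of the KL divergence along trajectories comes from [1], as does the idea of deducing Stein's identity from the minimality of this divergence at $\pi$. Time windows of fixed length are a classical device for dissipative equations (e.g. [12]). Approximating a test function in the range of the Stein operator is the usual way to relate the KSD to weak convergence (e.g. [13]). Our contribution is an arrangement of these ideas that makes most of the intermediate results of [1] unnecessary (see Sec. 4). No result of [1] is used in the proofs.

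**Notations.** Let $d\ge1$, and let $\lambda$ be the Lebesgue measure. The compact set $\Omega$ has interior $\Omega^\circ$ and boundary $\partial\Omega$. We write $\mathcal P(\Omega)$ for the Borel probability measures on $\mathbb R^d$ that give mass $1$ to $\Omega$, $T_\#\rho$ for a pushforward, $I$ for the identity map, and $\rho(g)=\int_\Omega g\,\mathrm d\rho$. Weak convergence $\rho_t\rightharpoonup\pi$ means that $\rho_t(g)\to\pi(g)$ for every $g\in C^0(\Omega)$. The modulus of continuity of $g$ on $\Omega$ is $\omega_g$. Finally, $\mathrm{KL}(\rho\,\|\,\pi)\in[0,\infty]$ equals $\int\log\frac{\mathrm d\rho}{\mathrm d\pi}\,\mathrm d\rho$ if $\rho\ll\pi$ and the logarithm is $\rho$-integrable, and $\infty$ otherwise.

## 2 Stein Variational Gradient Descent

We first describe the dynamics, in the framework of [1]. The assumptions of Sec. 3 make all the objects below well defined.

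**Kernel and Stein witness.** The data are a target $\pi$ with score $s$, and a map $\Phi$ from $\mathbb R^d$ to a real Hilbert space $H_0$. The kernel is $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$. To each $f\in\mathcal H=H_0^d$ corresponds the vector field $f_\Phi(y)=(\langle f_i,\Phi(y)\rangle)_{1\le i\le d}$. The Stein operator is $\mathcal A_sv=s\cdot v+\nabla\cdot v$. The *Stein feature* of $x\in\Omega$ is

$$
\xi_x=\big(s_i(x)\Phi(x)+\partial_i\Phi(x)\big)_{1\le i\le d}\in\mathcal H .
$$

The *Stein witness* and the KSD of $\rho\in\mathcal P(\Omega)$ are

$$
\phi^*_\rho=\int_\Omega\xi_x\,\mathrm d\rho(x),
\qquad
\mathfrak K(\rho|\pi)=\sup_{\|f\|\le1}\rho(\mathcal A_sf_\Phi)^2 .
$$

Let $b(y,\rho)=(\phi^*_\rho)_\Phi(y)$. One SVGD step of size $\varepsilon$ pushes $\rho$ forward by $I+\varepsilon\,b(\cdot,\rho)$.

**Continuous time.** Let $\rho_0\in\mathcal P(\Omega)$. A *solution from* $\rho_0$ is a family $(T_t)_{t\ge0}$ of continuous maps $\mathbb R^d\to\mathbb R^d$ such that $T_0=I$, each $\rho_t=(T_t)_\#\rho_0$ lies in $\mathcal P(\Omega)$, and

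$$
\frac{\mathrm d}{\mathrm dt}T_t(x)=b(T_t(x),\rho_t)\qquad\text{for all }x\in\mathbb R^d,\ t\ge0. \tag{1}
$$

Derivatives at $t=0$ are one-sided.

## 3 Theory of SVGD on a compact domain

This section lists the hypotheses and the three results. Formal statements and complete proofs are in Appendix A.

**Assumption 3.1 (Target).** The measure $\pi=p\cdot\lambda|_\Omega$ is a probability measure, with $p$ continuous and positive on $\Omega$. The map $s:\Omega\to\mathbb R^d$ is continuous. On $\Omega^\circ$, the function $\log p$ is differentiable and $\nabla\log p=s$.

**Assumption 3.2 (Kernel).** The map $\Phi:\mathbb R^d\to H_0$ is of class $C^1$ and $K$-Lipschitz. It satisfies $\|\Phi\|\le C$ on $\mathbb R^d$ and $\Phi=0$ on $\partial\Omega$.

These are Assumptions B.1 and B.8 of [1], and they hold throughout.

**Existence.** There is a solution from every $\rho_0\in\mathcal P(\Omega)$, and every solution maps $\Omega$ onto itself (Theorem A.3 and Lemma A.4).

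**Dissipation.** If $\mathrm{KL}(\rho_0\,\|\,\pi)$ is finite, then $t\mapsto\mathrm{KL}(\rho_t\,\|\,\pi)$ has derivative $-\mathfrak K(\rho_t|\pi)$ at every time, for every solution (Theorem A.5).

**Convergence.** The kernel is *Stein-universal* if the functions $\mathcal A_sf_\Phi+c$, with $f\in\mathcal H$ and $c\in\mathbb R$, are uniformly dense in $C^0(\Omega)$. In that case, every solution with a finite initial divergence satisfies $\rho_t\rightharpoonup\pi$ (Theorem A.7).

These results are Theorems B.16, B.23 and B.27 of [1], together with the invariance statement of Lemma B.22 there.

### Application to SBS

Taking a Boltzmann target gives Corollary 3.1 of [1].

**Corollary 3.3 (Continuous-time SBS).** *Suppose that $\lambda(\Omega)>0$. Let $V\in C^1(\mathbb R^d)$, $\kappa>0$ and $\pi\propto e^{-\kappa V}\lambda|_\Omega$, with $s=-\kappa\nabla V$. Let $\Phi$ satisfy Assumption 3.2, and let $\rho_0\in\mathcal P(\Omega)$.*

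*(i) There is a solution from $\rho_0$, and $T_t(\Omega)=\Omega$ for all $t\ge0$.*

*(ii) If $\mathrm{KL}(\rho_0\,\|\,\pi)<\infty$, every solution satisfies $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\rho_t\,\|\,\pi)=-\mathfrak K(\rho_t|\pi)\le0$ for all $t\ge0$.*

*(iii) If in addition $k$ is Stein-universal, then $\rho_t\rightharpoonup\pi$ as $t\to\infty$.*

*The uniform distribution on $\Omega$ satisfies the hypothesis of (ii).*

**Limitations.** As in [1], Stein-universality is a hypothesis, no rate is obtained, and the convergence statement does not cover finitely many particles. Unlike the proof in [1], ours has not been formalized in Lean.

## 4 Discussion

**Comparison with the original proof.** Both proofs use the textbook theory of the flow of a given vector field (Theorem A.2) and the change of variables formula. The table lists what each needs beyond that.

| Step | Proof in [1] | This proof |
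|---|---|---|
| Existence | Stability in the drift, compact convex hull of the features (Mazur, Hahn–Banach), Arzelà–Ascoli in $\mathcal H$, Schauder, gluing in time (B.17–B.21) | Arzelà–Ascoli for the SVGD iterates |
| Dissipation | Transport lemma and differentiation under the integral (B.5, B.23) | The same mechanism in integral form, with Fubini |
| Stein's identity | Perturbations of the identity and first variation (B.4, B.6, B.7) | The case $\rho_0=\pi$ of the dissipation |
| Convergence | Separation by the KSD, its uniform continuity, Barbalat, limit points, Prokhorov (B.26, B.28–B.31) | Inequality (9) |

The last saving has a simple reason. The KSD does not have to be small at time $t$. It suffices that it be small at some time in $[t,t+1]$, and that the particles barely move during this interval. The dissipation gives both facts through the same number.

**Why a contraction cannot be used.** Solutions are not unique in general. Let $\Omega=[-2,2]$, $H_0=\mathbb R$ and $s(x)=2\sqrt{|x|}$. Let $\Phi$ be smooth, supported in $\Omega$ and equal to $1$ on $[-1,1]$. Then $b(\cdot,\delta_x)=2\sqrt{|x|}\,\Phi$ for $|x|\le1$. From $\rho_0=\delta_0$, one solution is $T_t=I$. Another is the flow of $2t\,\Phi$ for $t\le1$, along which $\rho_t=\delta_{t^2}$, continued afterwards by Theorem A.3. This is Peano's classical example, and it rules out a contraction argument as in [4] under our assumptions.

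## 5 Conclusion

We proved the existence, dissipation and convergence theorem of [1] under its original hypotheses. Once the dissipation identity is known, Stein's identity and weak convergence each take a few lines. The construction also shows that, as the step size tends to zero, a subsequence of the interpolated SVGD iterations converges to a continuous-time solution.

## Appendix A. Statements and proofs

### A.1 Setting

The map $x\mapsto\xi_x$ is continuous on the compact set $\Omega$. Let $B=\max_\Omega\|\xi_x\|$. Then $\phi^*_\rho$ exists as a Bochner integral, and $\|\phi^*_\rho\|\le B$.

By the Cauchy–Schwarz inequality, every $f\in\mathcal H$ satisfies

$$
\|f_\Phi(y)\|\le C\|f\|,\qquad \operatorname{Lip}(f_\Phi)\le K\|f\|,\qquad f_\Phi=0\ \text{ on }\partial\Omega. \tag{2}
$$

We have $\partial_j(f_\Phi)_i=\langle f_i,\partial_j\Phi\rangle$. Thus, $f_\Phi(y)$ and $Df_\Phi(y)$ are jointly continuous in $(f,y)$, and

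$$
\mathcal A_sf_\Phi(x)=\langle f,\xi_x\rangle,\qquad
\rho(\mathcal A_sf_\Phi)=\langle f,\phi^*_\rho\rangle,\qquad
\mathfrak K(\rho|\pi)=\|\phi^*_\rho\|^2. \tag{3}
$$

The first identity follows from the definition of $\xi_x$, the second by integration, and the third by taking the supremum over $\|f\|\le1$. This is the usual closed form of the KSD [14, 15].

**Lemma A.1 (Continuity of the witness).** *Let $S_n:\mathbb R^d\to\mathbb R^d$ be Borel maps that converge pointwise to $S$, with $(S_n)_\#\rho_0\in\mathcal P(\Omega)$ for all $n$. Then $S_\#\rho_0\in\mathcal P(\Omega)$ and $\phi^*_{(S_n)_\#\rho_0}\to\phi^*_{S_\#\rho_0}$ in $\mathcal H$.*

*Proof.* For $\rho_0$-almost every $x$, all the points $S_n(x)$ lie in the closed set $\Omega$. Hence $S(x)\in\Omega$ and $\xi_{S_n(x)}\to\xi_{S(x)}$. Apply dominated convergence, with the bound $B$, to $\phi^*_{(S_n)_\#\rho_0}=\int\xi_{S_n(x)}\,\mathrm d\rho_0(x)$. ∎

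We also use the Cauchy–Lipschitz theorem, with differentiability in the initial point and Liouville's formula.

**Theorem A.2 (Flow of a given field [16, Chapters II–V]).** *Let $v_t(y)\in\mathbb R^d$ and its spatial derivative $Dv_t(y)$ be continuous and bounded on $[0,\infty)\times\mathbb R^d$. Through each $(t_0,y)$ passes exactly one solution of $\alpha'(t)=v_t(\alpha(t))$, and it is defined on $[0,\infty)$. The flow $T_t:\alpha(0)\mapsto\alpha(t)$ is a $C^1$ diffeomorphism of $\mathbb R^d$, the map $(t,x)\mapsto T_t(x)$ is continuous, and*

$$
\det DT_t(x)=\exp\int_0^t(\nabla\cdot v_r)(T_r(x))\,\mathrm dr. \tag{4}
$$

### A.2 Existence and invariance of the domain

**Theorem A.3 (Existence).** *There is a solution of (1) from every $\rho_0\in\mathcal P(\Omega)$.*

**Strategy of the proof.** The drift is only continuous in the measure, but it is uniformly Lipschitz in space. Thus, the transport maps of the SVGD iteration are equicontinuous, and we can let the step size tend to zero.

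*Proof.* **The iteration.** Let $\varepsilon>0$ with $\varepsilon BK\le1$. Set $T^\varepsilon_0=I$, write $\rho^\varepsilon_t=(T^\varepsilon_t)_\#\rho_0$, and define by induction on $n\ge0$

$$
T^\varepsilon_{n\varepsilon+h}=\big(I+h\,b(\cdot,\rho^\varepsilon_{n\varepsilon})\big)\circ T^\varepsilon_{n\varepsilon},\qquad 0\le h\le\varepsilon .
$$

For $y\in\Omega$ and $\rho\in\mathcal P(\Omega)$, (2) gives $\|h\,b(y,\rho)\|\le\operatorname{dist}(y,\partial\Omega)$. The closed ball of center $y$ and radius $\operatorname{dist}(y,\partial\Omega)$ is contained in $\Omega$. Thus, each step maps $\Omega$ into $\Omega$, so that $\rho^\varepsilon_t\in\mathcal P(\Omega)$ and the induction is well defined. With $r_\varepsilon=\varepsilon\lfloor r/\varepsilon\rfloor$, it reads

$$
T^\varepsilon_t(x)=x+\int_0^t b\big(T^\varepsilon_{r_\varepsilon}(x),\rho^\varepsilon_{r_\varepsilon}\big)\,\mathrm dr. \tag{5}
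$$

**Extraction.** By (2), a step of length $h$ has Lipschitz constant at most $1+hBK\le e^{hBK}$. Hence $T^\varepsilon_t$ is $e^{BKt}$-Lipschitz. Moreover, $t\mapsto T^\varepsilon_t(x)$ starts at $x$ and is $BC$-Lipschitz. By the Arzelà–Ascoli theorem, along some sequence $\varepsilon\to0$, the maps $T^\varepsilon$ converge locally uniformly on $[0,\infty)\times\mathbb R^d$ to a continuous map $T$.

**The limit.** Fix $r\ge0$. As $\|T^\varepsilon_{r_\varepsilon}(x)-T^\varepsilon_r(x)\|\le BC\varepsilon$, the maps $T^\varepsilon_{r_\varepsilon}$ converge pointwise to $T_r$. By Lemma A.1, $\rho_r=(T_r)_\#\rho_0$ lies in $\mathcal P(\Omega)$, and the integrand of (5) tends to $b(T_r(x),\rho_r)$. It is bounded by $BC$, so dominated convergence gives

$$
T_t(x)=x+\int_0^tb(T_r(x),\rho_r)\,\mathrm dr .
$$

By Lemma A.1 again, this integrand is continuous in $r$. Thus, (1) holds at every $t\ge0$. ∎

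From now on, $(T_t)_{t\ge0}$ is an arbitrary solution. We write $m_t=\phi^*_{\rho_t}$ and $v_t=(m_t)_\Phi$.

**Lemma A.4 (Invariance).** *The curve $m$ is continuous, Theorem A.2 applies to $v$, and $T$ is the flow of $v$. Each $T_t$ fixes the points of $\partial\Omega$, and satisfies $T_t(\Omega^\circ)=\Omega^\circ$ and $T_t(\Omega)=\Omega$.*

*Proof.* Each trajectory $t\mapsto T_t(x)$ is continuous, so $m$ is continuous by Lemma A.1. Thus, $v$ and $Dv$ are continuous, and they are bounded by (2). By (1), $T$ is the flow of $v$.

As $v_t=0$ on $\partial\Omega$, each boundary point is a constant trajectory. By uniqueness, no other trajectory meets $\partial\Omega$. By connectedness, every other trajectory lies entirely in $\Omega^\circ$ or entirely in $\mathbb R^d\setminus\Omega$. Since $T_t$ is a bijection, the claims follow. ∎

### A.3 Dissipation of the KL divergence

**Theorem A.5 (Dissipation).** *Let $F(t)=\mathrm{KL}(\rho_t\,\|\,\pi)$, and suppose that $F(0)<\infty$. Then, for every $t\ge0$,*

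$$
F(t)=F(0)-\int_0^t\|m_r\|^2\,\mathrm dr. \tag{6}
$$

*In particular, $F$ is finite, nonincreasing and of class $C^1$, with $F'(t)=-\mathfrak K(\rho_t|\pi)$.*

*Proof.* Let $x\in\Omega$. We have

$$
\frac{\mathrm d}{\mathrm dr}\log p(T_r(x))=(s\cdot v_r)(T_r(x)).
$$

If $x\in\Omega^\circ$, this is the chain rule, since the trajectory stays in $\Omega^\circ$. If $x\in\partial\Omega$, both sides are zero. Let $J_t=\det DT_t$. Integrating in $r$, adding the logarithm of (4) and using (3), we obtain

$$
\log\frac{p(T_t(x))\,J_t(x)}{p(x)}=\int_0^t\mathcal A_sv_r(T_r(x))\,\mathrm dr=\int_0^t\langle m_r,\xi_{T_r(x)}\rangle\,\mathrm dr .
$$

Since $F(0)<\infty$, the measure $\rho_0$ has a Lebesgue density $q_0$. As $T_t$ is a diffeomorphism, $\rho_t$ has the density $q_t$ defined by $q_t(T_t(x))=q_0(x)/J_t(x)$. Hence $\mathrm d\rho_t/\mathrm d\pi=q_t/p$ on $\Omega$, and, for $\rho_0$-almost every $x$,

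$$
\log\frac{q_t}{p}(T_t(x))=\log\frac{q_0}{p}(x)-\int_0^t\langle m_r,\xi_{T_r(x)}\rangle\,\mathrm dr .
$$

The first term on the right is $\rho_0$-integrable. The last integrand is continuous in $(r,x)$ and bounded by $B^2$. We integrate against $\rho_0$ and apply Fubini's theorem. As $\int\xi_{T_r(x)}\,\mathrm d\rho_0(x)=m_r$, this gives (6). The remaining claims follow from the continuity of $m$ and from (3). ∎

**Corollary A.6 (Stein's identity).** *We have $\phi^*_\pi=0$.*

*Proof.* By Theorem A.3, there is a solution from $\rho_0=\pi$. For this solution, $F\ge0=F(0)$. Thus, $0\le F'(0)=-\|\phi^*_\pi\|^2$. ∎

### A.4 Convergence

**Theorem A.7 (Convergence).** *Suppose that the kernel is Stein-universal and that $\mathrm{KL}(\rho_0\,\|\,\pi)<\infty$. Then every solution satisfies $\rho_t\rightharpoonup\pi$ as $t\to\infty$.*

**Strategy of the proof.** We compare both $\rho_t$ and $\pi$ with $\rho_r$, where $r$ is a time in $[t,t+1]$ at which the witness is smallest.

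*Proof.* The function $F$ is nonincreasing and nonnegative, so it converges. By (6) and the Cauchy–Schwarz inequality,

$$
\ell_t:=\int_t^{t+1}\|m_\tau\|\,\mathrm d\tau\le\sqrt{F(t)-F(t+1)}\xrightarrow[t\to\infty]{}0 .
$$

Given $t$, let $r$ minimize $\|m_r\|$ on $[t,t+1]$. Then

$$
\|m_r\|\le\ell_t,\qquad\sup_{x\in\Omega}\|T_r(x)-T_t(x)\|\le C\ell_t, \tag{7}
$$

where the second bound follows from (1) and (2).

Let $g\in C^0(\Omega)$ and $\eta>0$. Choose $f\in\mathcal H$ and $c\in\mathbb R$ with $|g-\mathcal A_sf_\Phi-c|\le\eta$ on $\Omega$. Integrate this bound against $\rho_r$ and against $\pi$. By (3) and Corollary A.6,

$$
|\rho_r(g)-\langle f,m_r\rangle-c|\le\eta,\qquad|\pi(g)-c|\le\eta. \tag{8}
$$

Moreover, $\rho_t(g)-\rho_r(g)=\int(g\circ T_t-g\circ T_r)\,\mathrm d\rho_0$. Thus, (7) and (8) give

$$
|\rho_t(g)-\pi(g)|\le\omega_g(C\ell_t)+\|f\|\,\ell_t+2\eta. \tag{9}
$$

The element $f$ does not depend on $t$, and $g$ is uniformly continuous. Letting $t\to\infty$ and then $\eta\to0$ proves the theorem. ∎

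*Remark A.8.* The decay of the KSD [1, Corollary B.30] was not needed, but it also follows from (7), without universality. Indeed, $\|m_t\|\le\|m_r\|+\|m_t-m_r\|\le\ell_t+\omega_\xi(C\ell_t)\to0$.

### A.5 Application to Stein Boltzmann Sampling

*Proof of Corollary 3.3.* As $\Omega$ is compact with positive measure, $Z=\int_\Omega e^{-\kappa V}\,\mathrm d\lambda$ lies in $(0,\infty)$. Thus, $p=e^{-\kappa V}/Z$ and $s=-\kappa\nabla V$ satisfy Assumption 3.1. Theorem A.3 and Lemma A.4 give (i), Theorem A.5 gives (ii), and Theorem A.7 gives (iii). For the uniform distribution $\rho_0$, the function $\log(\mathrm d\rho_0/\mathrm d\pi)=\kappa V+\log(Z/\lambda(\Omega))$ is bounded on $\Omega$, so that $\mathrm{KL}(\rho_0\,\|\,\pi)<\infty$. ∎
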